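# The Exact Breakdown Point for Learning Causal Order from Propagating Outliers under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies structural equation models (SEMs) in which any equation may fail in any observation, and the resulting outlier is passed on to the descendants. The existing robust method trims such outliers and then orients the graph through a condition on the error variances. We prove that if every node has outliers that are separated from its errors, the ancestors of every node are identifiable with no such condition. The mechanisms may be nonlinear, the errors may be arbitrarily confounded, and the outlier values may be adversarial. Hidden variables may also influence where the outliers occur.

We determine the exact breakdown point. It is the smallest fraction of the population in which half of a node's outlier propensity is concentrated. It equals $1/2$ for constant propensities and $1/(1+R)$ when propensities vary by a factor of $R$, whatever the size or degree of the graph. For linear mechanisms, a greedy algorithm succeeds once $n\gtrsim d\log(np)/\varepsilon$, where $p$ is the number of nodes, $d$ is the maximum indegree, and $\varepsilon$ is the smallest outlier rate. For bounded $d$ this is optimal up to the $\log n$ term. In the corrupted Gaussian linear SEM, the whole graph is recovered with no condition relating the error variances.

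**Keywords:** breakdown point, causal discovery, directed acyclic graph, hidden confounding, identifiability, outliers

## 1. Introduction

SEMs describe how each variable in a system responds to its direct causes, but observational data do not usually determine their graph. For Gaussian linear SEMs, the standard remedy is to assume independent errors whose variances are equal or suitably ordered (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018). If hidden confounders can correlate the errors freely, every graph fits every Gaussian distribution.

Park (n.d.) introduced a corrupted SEM in which an outlier replaces the output of one equation and then enters the equations of its children. Every observation may be corrupted somewhere. His recovery result assumes that outliers are separated from the regression function. It also needs linearity, independent Gaussian errors, a variance condition, and an outlier rate that decreases with the degree when outliers strike the nodes independently. He leaves weaker assumptions on the errors and mechanisms as an open direction.

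The objective of this paper is to show that sufficient separation can replace all of these other requirements when learning the causal order, provided that every node has some outliers. A separated outlier acts as an intervention. However, its target is not recorded, a constant fraction of all nodes may be hit in the same observation, and its value may be chosen to cancel an earlier outlier. Its occurrence may also be confounded.

The results are as follows.

- **Identifiability (Theorem 4).** The distribution determines all ancestor sets whenever the outlier rates lie below an explicit threshold.
- **Sharpness (Theorem 5).** The threshold is exact for every distribution of the outlier propensity. The required separation is also exact.
- **Sample size (Theorems 7 and 8).** An algorithm that knows neither the rates nor the threshold works up to the threshold. A lower bound matches it for bounded degree, up to a logarithm.
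- **The whole graph (Theorems 9 and 10).** For linear mechanisms the parents are also recovered, both under confounding and in the corrupted Gaussian model.

Section 2 gives notation and reviews earlier work, and Section 3 defines the model. Section 4 presents the algorithm and the identifiability theorem, followed by the breakdown point in Section 4.1 and finite-sample guarantees in Section 4.2. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Structural Equation Models

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$ and $\mathrm{An}(j)$ for the parents, children and ancestors of $j$. No node is its own ancestor or descendant. An *ordering* lists every node after its ancestors, so the ancestor sets determine all orderings.

An edge $k\to j$ is *covering* if it is the only directed path from $k$ to $j$. A graph has the same ancestor sets as $G$ if it contains all covering edges of $G$ and each of its edges points from an ancestor to a descendant in $G$.

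An additive SEM has equations $X_j=f_j(X_{\mathrm{Pa}(j)})+e_j$. It is *linear* if $f_j(x)=\beta_{0j}+\sum_{k\in \mathrm{Pa}(j)}\beta_{kj}x_k$. We observe $n$ independent copies of $X$ and write $P_n$ for their empirical distribution. The letters $c$ and $C$ denote small and large positive absolute constants.

### 2.2 Identifiability Conditions and Existing Algorithms

Without outliers, identifiability is known under independent errors that have equal variances (Peters and Bühlmann, 2014; Chen et al., 2019), are non-Gaussian (Shimizu et al., 2006), or enter nonlinear equations (Hoyer et al., 2009). Daskalakis et al. (2025) give nearly tight sample sizes for equal variances.

Perturbations are known to help as well. Rothenhäusler et al. (2015) and Taeb et al. (2021) allow hidden confounding in linear models, but need the observations to be grouped by environment. Kumar et al. (2024) separate unlabelled finite mixtures of interventions in Gaussian linear SEMs. Orchard et al. (2026) use outliers to falsify a proposed graph.

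Two lines of work are closest to ours.

- Misiakos et al. (2023) consider linear SEMs with sparse, independent, uniformly distributed shocks. They deduce identifiability from non-Gaussianity. They also show that in the noiseless case, the true graph minimizes the number of shocks given exponentially many samples.
- Gnecco et al. (2021) recover an ordering, also with hidden variables, in linear SEMs with independent regularly varying errors. Bücher and Krali (2026) develop inference for that approach, and Bodik and Thams (2026) use extremes to remove confounding from causal effects.

These arguments rely on independent shocks. In our model a shock may be an arbitrary function of earlier ones.

Our algorithm borrows the idea of greedily selecting the sparsest combinations of the variables from dictionary learning (Spielman et al., 2012) and from independent component analysis over finite fields (Yeredor, 2011). Those methods discard linearly dependent candidates. That test is unavailable for noisy nonlinear equations, so we use a majority test instead. Lemma 11 is a one-sided analogue of the piling-up lemma of Matsui (1993) for dependent events.

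## 3. Corrupted SEMs with Hidden Confounding

Let $U$ be a hidden variable with arbitrary range and distribution. Let $\xi_1,\dots,\xi_p$ be independent uniform variables on $(0,1)$, independent of $U$. A *corrupted SEM* is

$$X_j=f_j(X_{\mathrm{Pa}(j)})+e_j+Y_jD_j,\qquad Y_j=\mathbf 1\{\xi_j\le\rho_j\}. \tag{1}$$

The error $e_j$ is any measurable function of $U$. The *displacement* $D_j$ and the *propensity* $\rho_j\in[0,1]$ are any measurable functions of $(U,X_{\mathrm{An}(j)})$. Only $X$ is observed. Write $O_j=\{Y_j=1\}$, and call $\mu_j=P(O_j)$ the *outlier rate* of node $j$.

The model of Park (n.d.) with identically distributed observations is the case of linear $f_j$, independent Gaussian errors, constant propensities, and Gaussian outliers that depend on the parents.

Fix a tolerance $t\ge0$ and a separation $\eta\ge2t$.

**Definition 1.** A measurable function $f$ is *sensitive with support $S$* if it depends only on $x_S$, and $|f(x)-f(x')|>2t$ whenever $x$ and $x'$ differ in a single coordinate of $S$, by more than $\eta$.

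Suppose that $0<b\le1$ and $\eta\ge2t/b$. Then every linear function whose nonzero slopes have modulus at least $b$ is sensitive. So is every differentiable function of $x_S$ with $|\partial_kf|\ge b$ for $k\in S$. Effects along different paths may still cancel.

**Assumption 2 (Separation).** Each $f_j$ is sensitive with support $\mathrm{Pa}(j)$, and each of the events
$$N_j=\{|e_j|>t\}\cup\{Y_j=1,\ |D_j|\le\eta\}$$
has probability at most $\alpha$.

This assumption concerns one equation at a time. Errors can accumulate along paths, so an outlier need not be extreme in the marginal distribution of $X_j$.

For intuition, take $M>\eta$ and consider

$$X_1=MY_1,\qquad X_2=X_1+Y_2(M-2X_1). \tag{2}$$

An outlier on node 2 exchanges the values $0$ and $M$, so it can undo an outlier on node 1. We have
$$P(X_2\ne0)-P(X_1\ne0)=P(O_2\setminus O_1)-P(O_2\cap O_1).$$
Thus the false equation $x_2=0$ fails more often than the true equation $x_1=0$ exactly when $O_1$ carries less than half of the outliers of node 2. This suggests the following quantity.

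**Definition 3.** Suppose that $\mu_j>0$. Let $\rho_j^\downarrow$ be the nonincreasing function on $(0,1)$ with the same distribution as $\rho_j$, and put
$$\Lambda_j(z)=\frac1{\mu_j}\int_0^z\rho_j^\downarrow(s)\,ds .$$
The *half-mass* $\zeta_j\in(0,1/2]$ is the solution of $\Lambda_j(\zeta_j)=1/2$.

In words, the most outlier-prone fraction $\zeta_j$ of the population produces half of the outliers on node $j$. By the rearrangement inequality, every random variable $\phi$ with values in $[0,1]$ satisfies

$$E[\phi\rho_j]\le\mu_j\Lambda_j(E\phi). \tag{3}$$

## 4. Algorithm and Identifiability Condition

For each $j$, let $\mathcal F_j$ be a class of sensitive functions with supports in $V\setminus\{j\}$. The *candidate equations* are
$$\mathcal U=\{x\mapsto x_j-f(x):\ j\in V,\ f\in\mathcal F_j\}.$$
Since $\eta\ge2t$, the candidate $x_j-f(x)$ is sensitive with support $\{j\}\cup\mathrm{supp}(f)$. An observation *violates* $u$ if it lies in $A_u=\{|u(X)|>t\}$.

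> **Algorithm 1**
>
> **Input:** $n$ observations, the tolerance $t$, and the classes $\mathcal F_j$.
>
> 1. For $r=1,\dots,p$, call $u\in\mathcal U$ *admissible* if, for every $r'<r$, fewer than half of the observations that violate $\hat u_{r'}$ also violate $u$. Let $\hat u_r$ be an admissible candidate with the fewest violations.
> 2. Find a bijection $r\mapsto\ell_r$ onto $V$ with $\ell_r\in\mathrm{supp}(\hat u_r)$. Set $\hat O_{\ell_r}=A_{\hat u_r}$.
> 3. For each $j$, choose $\hat f_j\in\mathcal F_j$ so that $x_j-\hat f_j(x)$ has the fewest violations outside $\hat O_j$.
>
> **Return:** the graph $\hat G$ in which $j$ has parents $\mathrm{supp}(\hat f_j)$. If a step has no solution, report failure.

Step 1 finds $p$ kinds of outliers without knowing their nodes. Step 2 assigns each kind to a node, and Step 3 trims and refits.

The admissibility test is needed because the rates are unequal. A false equation involving rarely corrupted nodes can have fewer violations than the true equation of an often corrupted node. The test detects it because it inherits most of the violations of an equation that has already been selected.

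The analysis of this algorithm gives the main identifiability result.

**Theorem 4 (Identifiability).** *Fix $t$ and $\eta$. Consider all corrupted SEMs (1) that satisfy Assumption 2 with $\alpha=0$, have $\sup\rho_j<1/2$ for every $j$, and satisfy*

$$0<\min_j\mu_j,\qquad \max_j\mu_j<\min_j\zeta_j. \tag{4}$$

*Within this class, the distribution of $X$ determines $\mathrm{An}(j)$ for every $j$. It also determines each $Y_j$ as a function of $X$, up to a null set.*

The proof is in Appendix A. Theorem 4 assumes no sparsity, no parametric form and no independence among the errors.

### 4.1 Breakdown Point

The next theorem shows that condition (4), the separation and the conclusion of Theorem 4 cannot be improved.

**Theorem 5 (Sharpness).** *In each of the following cases, two corrupted SEMs with sensitive mechanisms and $|e_j|\le t$ have the same distribution of $X$.*

1. *(Rate.) Let $Q$ be any distribution on a compact subset of $[0,1/2)$, with positive mean and half-mass $\zeta$. The graphs are $1\to2$ and $2\to1$, and $\alpha=0$. The child has propensity distribution $Q$, the root has constant propensity $\zeta$, and $\max_j\mu_j=\min_j\zeta_j=\zeta$.*
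2. *(Positivity.) The graphs are $1\to2$ and $2\to1$, $\alpha=0$, and the child has no outliers.*
3. *(Separation.) Here $t>0$, the propensities are any given constants, and $|D_j|\ge\eta$ holds in place of $|D_j|>\eta$. One graph is $1\to2$ and the other is empty.*
4. *(Non-covering edges.) Both models satisfy all conditions of Theorem 4, but their graphs differ by a non-covering edge.*

The proof is in Appendix B. Theorems 4 and 5 give the following exact breakdown points. In each row, the ancestors are identifiable when all rates are positive and below the stated value and $\sup\rho_j<1/2$. They are not identifiable once a rate may equal that value.

| Restriction on the propensities | Breakdown point |
|---|---|
| each $\rho_j$ is constant | $1/2$ |
| $\sup\rho_j\le R\inf\rho_j$ | $1/(1+R)$ |
| $\rho_j\le R\mu_j$ | $1/(2R)$ |

Indeed, $\Lambda_j(z)$ is at most $z$, $Rz/(Rz+1-z)$ and $Rz$, respectively, so $\zeta_j$ is at least the stated value. Propensities with at most two values attain equality.

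For comparison, Assumption 6 of Park (n.d.) requires the outliers of a node and all its children together to occupy less than half of the sample. With $d$ children and independent outliers at rate $\mu$, this amounts to $\mu<1-2^{-1/(d+1)}$, or about $0.69/(d+1)$.

### 4.2 Theoretical Guarantees

#### 4.2.1 Ancestor Recovery

The finite-sample result needs condition (4) with a margin.

**Assumption 6.** There are $\varepsilon,\gamma,\zeta\in(0,1)$ such that, for every $j$,
$$\varepsilon\le\mu_j\le(1-\gamma)\zeta,\qquad \Lambda_j(\zeta)\le\frac{1-\gamma}2,\qquad \rho_j\le\frac{1-\gamma}2 .$$

Constant propensities in $[\varepsilon,1/2-\gamma]$ satisfy this with $\zeta=(1-\gamma)/2$.

Let $\Pi(m)$ be the largest number of violation patterns that $\mathcal U$ produces on $m$ points. We assume the usual measurability of suprema over $\mathcal U$. For $\delta\in(0,1)$, put
$$w=\frac4n\log\frac{16\,\Pi(2n)^2}{\delta}.$$

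**Theorem 7 (Recovery of the Ancestors).** *Suppose that Assumptions 2 and 6 hold and that $f_j\in\mathcal F_j$ for every $j$. Suppose also that*

$$w+\alpha\le c\gamma^3\varepsilon, \tag{5}$$

*or that $w+\alpha\le c\gamma^2\varepsilon$ and $\rho_j\le1/3$ for every $j$. Then, with probability at least $1-\delta$, the graph $\hat G$ has the same ancestor sets as $G$, and on a new observation*
$$P(\hat O_j\triangle O_j)\le C(w+\alpha)/\gamma^2\quad\text{for all } j.$$

The proof is in Appendix C. The bound involves no condition number and no upper bound on the outliers.

Define the *linear class* to consist of the linear functions with at most $d\ge 1$ nonzero slopes, each of modulus at least $b$, where $0<b\le1$ and $\eta\ge2t/b$. For a fixed node and support, the violation pattern on $2n$ points is constant on each face of an arrangement of $4n$ hyperplanes in dimension at most $d+1$. Hence $\log\Pi(2n)\le Cd\log(np)$, and Algorithm 1 can be run in $(np)^{O(d)}$ operations. If $\alpha\le c\gamma^3\varepsilon/2$, it succeeds when
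$$n\ge C\,\frac{d\log(np)+\log(1/\delta)}{\gamma^3\varepsilon}.$$
Here $\gamma^3$ improves to $\gamma^2$ when all $\rho_j\le1/3$. The next theorem matches the latter bound for fixed $d$, up to the $\log n$ term.

**Theorem 8 (Lower Bound).** *Let $p\ge32$, $\gamma\le1/4$ and $\varepsilon\le1/6$. Suppose that*
$$n\le\frac{\log\lfloor p/2\rfloor}{64\gamma^2\varepsilon}.$$
*Then every estimator of the ancestor sets fails with probability at least $1/2$ on some linear model with unit slopes, indegree at most one, $\alpha=0$ and $\rho_j\le1/3$ that satisfies Assumptions 2 and 6.*

The proof is in Appendix E.

#### 4.2.2 Parent Recovery

By Theorem 5, non-covering edges are not identifiable in general. Linearity and a larger separation restore them, still under arbitrary confounding of the errors.

**Theorem 9 (Parents under Confounding).** *Consider linear corrupted SEMs with $|\beta_{kj}|\ge b$ on every edge, $\rho_j\ge\varepsilon>0$ everywhere, and*
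$$\eta\ge\frac{2tL}{b},\qquad L=1+\max_k\sum_{m\in\mathrm{Ch}(k)}|\beta_{km}| .$$

1. *Among such models that satisfy the conditions of Theorem 4, the distribution of $X$ determines $G$.*
2. *Let Assumptions 2 and 6 hold, and let all indegrees and outdegrees be at most $d$. Suppose that $\rho_j$ depends only on $U$ and that $D_j=D_j^0(U)-\kappa_j(U)f_j(X)$ with $\kappa_j\in[0,1]$. If $w+\alpha\le c\gamma^3\varepsilon/d$, then Algorithm 1 with the linear class returns $G$ with probability at least $1-\delta$.*

The proof is in Appendix F. The second part covers shifts ($\kappa_j=0$) and replacements ($\kappa_j=1$).

Finally, we return to the Gaussian model, where the separation need not grow with the degree. Let each $f_j$ belong to the linear class, and let the propensities be constants in $[\varepsilon,1/2-\gamma]$. Suppose that

$$X_j=(1-Y_j)\{f_j(X)+e_j\}+Y_j\,o_j(X_{\mathrm{Pa}(j)},e_j,U_j), \tag{6}$$

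where $e_j\sim N(0,\sigma_j^2)$ with $\sigma_j>0$, all $e_j$ and $U_j$ are independent, and the functions $o_j$ are arbitrary. Put $\sigma=\max_j\sigma_j$. Define $q$, and choose $\omega>0$, so that
$$q=\min_k\prod_{m\in\{k\}\cup\mathrm{Ch}(k)}(1-\rho_m),\qquad
\frac1{\omega^2}\ge\max_k\Big(\frac1{\sigma_k^2}+\sum_{m\in\mathrm{Ch}(k)}\frac{\beta_{km}^2}{\sigma_m^2}\Big).$$

After Algorithm 1, we select the parents by pairwise tests in the manner of Birgé (1983). An observation *votes for $f'$ against $f$* if it lies in
$$B_j(f,f')=\big\{|f(X)-f'(X)|>b\omega,\ \ |X_j-f'(X)|\le t,\ \ |X_j-f'(X)|<|X_j-f(X)|\big\}.$$
Put $T_j(f,f')=P_nB_j(f,f')-P_nB_j(f',f)$. Let $f$ and $f'$ range over the members of the linear class supported on the estimated ancestors of $j$. The estimated parent set is the support of a minimizer of $f\mapsto\max_{f'}T_j(f,f')$.

**Theorem 10 (Gaussian Model without a Variance Condition).** *In model (6), suppose that*
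$$t\ge\sigma\sqrt{2\log\frac{4}{c\gamma^3\varepsilon}}\qquad\text{and}\qquad |o_j-f_j|>\frac{3t}b\ \text{ everywhere}.$$
*Then this procedure returns $G$ with probability at least $1-\delta$, provided that*
$$n\ge C\Big(\frac1{\gamma^3\varepsilon}+\frac1{q\gamma^2}+\frac{\sigma^2}{qb^2\omega^2}\Big)\Big(d\log(np)+\log\frac1\delta\Big).$$

The proof is in Appendix G. The regime of Park (n.d.) corresponds to $q>1/2$. In that regime, take $b$ and $\gamma$ fixed, degrees at most $d$, and bounded slopes and variance ratios. The requirement becomes $n\gtrsim(d^2+d/\varepsilon)\log(np)$. The variances affect the required separation and sample size, but they need not satisfy any ordering condition.

## 5. Discussion and Future Works

Separated propagating outliers determine the causal order under hidden confounding, and the rate at which they cease to do so is already attained with two nodes. The assumptions are not nested with those of Park (n.d.). We need outliers on every node and a quantitative separation, and the tolerance $t$ must be supplied. Theorem 5 shows that the first two requirements cannot be dropped in our model.

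Several questions remain open. Algorithm 1 runs in polynomial time only for fixed $d$, and we have not evaluated it numerically. We have not shown that the dependence on $d$, or the factor $1/q$ in Theorem 10, is optimal. We also do not know whether the pointwise bound $\rho_j<1/2$ can be relaxed under (4), or exactly what is identifiable when only some nodes have outliers.

## Appendix A. Proof for Theorem 4

We use Theorem 7, which is proved independently in Appendix C. Every model in the class satisfies Assumption 6: choose $\zeta$ strictly between $\max_j\mu_j$ and $\min_j\zeta_j$, and then take $\gamma$ and $\varepsilon$ small.

Suppose that two models, with mechanisms $f_j$ and $f_j'$, give the same distribution of $X$. Run Algorithm 1 with $\mathcal F_j=\{f_j,f_j'\}$ and take $\delta=1/3$. Then $\Pi\le2p$, so $w\to0$ as $n\to\infty$.

Since $\alpha=0$, the outlier event of node $j$ almost surely equals $A_j=\{|X_j-f_j(X)|>t\}$ in the first model and $A_j'=\{|X_j-f'_j(X)|>t\}$ in the second. For large $n$, the conclusions of Theorem 7 therefore hold for both models at once with probability at least $1/3$. Hence both graphs have the same ancestor sets. Moreover $P(A_j\triangle A_j')=O(w)$, and letting $n\to\infty$ gives $P(A_j\triangle A_j')=0$. ∎

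## Appendix B. Proof for Theorem 5

Fix $M>\eta$.

**Part 1.** Use (2) with $\rho_1=\zeta$. Let $U$ be uniform on $(0,1)$, and let $\rho^\downarrow$ be the nonincreasing function with distribution $Q$. Set
$$\rho_2=\begin{cases}\rho^\downarrow(\zeta U)&\text{if }X_1=M,\\ \rho^\downarrow(\zeta+(1-\zeta)U)&\text{if }X_1=0.\end{cases}$$
Then $\rho_2$ has distribution $Q$, and by the definition of $\zeta$,
$$P(X=(M,0))=\mu_2/2=P(X=(0,M)).$$
So $X$ is exchangeable, and swapping the labels gives the second model. Also $\mu_2/2\le\zeta\sup\rho_2<\zeta/2$ and $\zeta_1=1/2$. Hence $\max_j\mu_j=\min_j\zeta_j=\zeta$.

**Part 2.** Use (2) with $\rho_2=0$. Then $X_1=X_2$, so $X$ is again exchangeable.

**Part 3.** Let $U$ be a uniform random sign, and put
$$X_1=-\eta UY_1,\qquad X_2=(2t/\eta)X_1+tU+MY_2 .$$
The function $(2t/\eta)x_1$ is sensitive. The variable $U'=U(1-2Y_1)$ is a uniform sign independent of $(Y_1,Y_2)$, and
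$$X_1=\eta U'Y_1,\qquad X_2=tU'+MY_2 .$$
This is the distribution of a model on the empty graph with hidden variable $U'$.

**Part 4.** With constant propensities $1/4$, put
$$X_1=MY_1,\qquad X_2=X_1+3MY_2,\qquad X_3=X_1+2X_2+MY_3 .$$
When $X_2$ equals $0,M,3M,4M$, the sum $X_1+2X_2$ equals $0,3M,6M,9M$, respectively. So $X_1+2X_2=f(X_2)$ for a continuous piecewise linear $f$ with all slopes at least one. This $f$ is sensitive, and using it as the third mechanism removes the edge $1\to3$. ∎

## Appendix C. Proof for Theorem 7

Let $\mathcal H_\ell$ be the $\sigma$-field generated by $U$ and $(\xi_m)_{m\ne\ell}$. If $m$ is neither $\ell$ nor a descendant of $\ell$, then $X_m$ and $Y_m$ are $\mathcal H_\ell$-measurable. So are $\rho_\ell$ and $D_\ell$, and $P(O_\ell\mid\mathcal H_\ell)=\rho_\ell$.

Call a function $u(U,x)$ *anchored at $\ell$* if it does not depend on the coordinates of the descendants of $\ell$, and it changes by more than $2t$ whenever $x_\ell$ alone changes by more than $\eta$. Write $A_u=\{|u(U,X)|>t\}$.

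**Lemma 11.** *Suppose that Assumptions 2 and 6 hold and that $u$ is anchored at $\ell$.*

*(a) If $\rho_\ell\le(1-g)/2$ with $g\in(0,1)$, then $P(A_u)-\mu_\ell\ge g\,P(A_u\triangle O_\ell)-2\alpha$.*

*(b) If $P(A_u)+\alpha\le\zeta$, then $P(O_\ell\setminus A_u)\le(1-\gamma)\mu_\ell/2+\alpha$.*

*(c) For every $H\in\mathcal H_\ell$, we have $P(A_u\cap H)\ge P(O_\ell\cap H)-\alpha$.*

*(d) For every $j\ne\ell$, we have $P(O_\ell\cap O_j)\le(1-\gamma)\mu_\ell/2$.*

Lemma 11 is proved in Appendix D. We also use the relative deviation inequalities of Vapnik and Chervonenkis.

**Lemma 12 (see Theorem 5.1 of Boucheron et al., 2005).** *Let $\mathcal C$ be a class of events with growth function $\Pi_{\mathcal C}$, and let $w\ge(4/n)\log(8\Pi_{\mathcal C}(2n)/\delta)$. With probability at least $1-\delta$, every $A\in\mathcal C$ satisfies $PA-P_nA\le\sqrt{wPA}$ and $P_nA-PA\le\sqrt{wP_nA}$. Consequently,*

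$$|P_nA-PA|\le\sqrt{w\,PA}+w. \tag{7}$$

Apply Lemma 12 to the events $A_u\cap A_{u'}$ and $A_u\setminus A_{u'}$ with $u,u'\in\mathcal U$. Their growth function is at most $2\Pi^2$. The rest of the proof takes place on the event (7), and $P$ refers to a new observation.

Put $v=w+\alpha$. Let $g=\gamma$ under condition (5), and let $g=1/3$ under the alternative condition. In both cases,

$$\rho_j\le\frac{1-g}2,\qquad v\le c\gamma^2\varepsilon,\qquad \frac v{g^2}\le9c\gamma\varepsilon. \tag{8}$$

Write $u_j^*(x)=x_j-f_j(x)$ and $A_j^*=A_{u_j^*}$. Since $u_j^*(X)=e_j+Y_jD_j$ and $\eta\ge2t$, the events $A_j^*$ and $O_j$ agree outside $N_j$. Thus

$$P(A_j^*\triangle O_j)\le\alpha. \tag{9}$$

**Step 1: the selected equations.** Fix an ordering of $G$, and let $\ell_r$ be the last node of $\mathrm{supp}(\hat u_r)$ in that ordering. Then $\hat u_r$ is anchored at $\ell_r$. We prove by induction on $r$ that $\hat u_r$ exists, that $\ell_1,\dots,\ell_r$ are distinct, and that

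$$P(A_{\hat u_r}\triangle O_{\ell_r})\le12v/g^2. \tag{10}$$

Assume these statements for all earlier indices. Take $r'<r$, and write $\ell=\ell_{r'}$ and $\hat A=A_{\hat u_{r'}}$. For $u\in\mathcal U$, define
$$K_n(u)=P_n(\hat A\setminus A_u)-P_n(\hat A\cap A_u),\qquad K(u)=P(O_\ell\setminus A_u)-P(O_\ell\cap A_u).$$
The candidate $u$ passes the test against $\hat u_{r'}$ exactly when $K_n(u)>0$. For small $c$, (8) and (10) give $P(\hat A)\le2\mu_\ell$. Using (7), (8) and $\varepsilon\le\mu_\ell$, we obtain

$$|K_n(u)-K(u)|\le\frac{12v}{g^2}+2\sqrt{2w\mu_\ell}+2w\le\frac{\gamma\mu_\ell}2,\qquad 2\alpha<\frac{\gamma\mu_\ell}2. \tag{11}$$

*The true equations of the remaining nodes are admissible.* Let $j\notin\{\ell_1,\dots,\ell_{r-1}\}$. Lemma 11(d) and (9) give $K(u_j^*)\ge\gamma\mu_\ell-2\alpha$, so $K_n(u_j^*)>0$ by (11). This holds for every $r'<r$. Hence $\hat u_r$ exists, and

$$P_n(A_{\hat u_r})\le P_n(A_j^*)\quad\text{for all } j\notin\{\ell_1,\dots,\ell_{r-1}\}. \tag{12}$$

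*The node $\ell_r$ is new.* We have $P(A_j^*)\le(1-\gamma)\zeta+\alpha\le\zeta$ and $v\le c\gamma^2\zeta$. By (7),
$$P_n(A_j^*)\le(1-\gamma)\zeta+\sqrt{w\zeta}+v\le(1-\gamma/2)\zeta .$$
If $P(A_{\hat u_r})>\zeta-\alpha$, then $P(A_{\hat u_r})>\zeta/2$, and (7) gives
$$P_n(A_{\hat u_r})\ge(\zeta-\alpha)(1-\sqrt{2c}\,\gamma)-w\ge(1-\gamma/4)\zeta .$$
This contradicts (12), so $P(A_{\hat u_r})+\alpha\le\zeta$.

Now suppose that $\ell_r=\ell_{r'}=\ell$ for some $r'<r$. Lemma 11(b) gives $K(\hat u_r)\le-\gamma\mu_\ell+2\alpha$. By (11), $K_n(\hat u_r)<0$, which contradicts admissibility.

*The bound (10) holds.* We may now use (12) with $j=\ell_r$. It gives
$$P_n(A_{\hat u_r}\setminus A_j^*)\le P_n(A_j^*\setminus A_{\hat u_r}).$$
Put $\Delta=P(A_{\hat u_r}\triangle O_j)$. Both events in the last display have probability at most $\Delta+\alpha$, so (7) implies
$$P(A_{\hat u_r})-P(A_j^*)\le2\sqrt{w(\Delta+\alpha)}+2w .$$
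Lemma 11(a) and (9) then yield
$$g\Delta\le2\sqrt{w(\Delta+\alpha)}+2w+3\alpha\le2\sqrt{v\Delta}+4v\le\frac{g\Delta}2+\frac{6v}g .$$
This proves (10) and completes the induction.

**Step 2: the matching.** The map $r\mapsto\ell_r$ is a bijection of the kind sought by the algorithm. Any such bijection assigns to $r$ a node whose position in the ordering is at most that of $\ell_r$. The positions have the same sum under every bijection, so equality holds for each $r$. The matching is therefore unique, and $P(\hat O_j\triangle O_j)\le12v/g^2$ for all $j$. This proves the stated bound on the outlier events.

**Step 3: the supports.** Fix $j$, and put $u(x)=x_j-\hat f_j(x)$ and $S=\mathrm{supp}(\hat f_j)$. By (9) and Step 2, $P(A_j^*\setminus\hat O_j)\le13v/g^2$. Inequality (7) implies $P_nA\le2PA+2w$ and $PA\le2P_nA+3w$. Since $P_n(A_u\setminus\hat O_j)\le P_n(A_j^*\setminus\hat O_j)$, another use of Step 2 gives

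$$P(A_u\setminus O_j)\le Cv/g^2<\varepsilon/2-\alpha. \tag{13}$$

Suppose that $S\not\subset\mathrm{An}(j)$, and let $\ell$ be the last node of $S\setminus\mathrm{An}(j)$. No descendant of $\ell$ lies in $\mathrm{An}(j)\cup\{j\}$ or in $S\setminus\mathrm{An}(j)$. Hence $u$ is anchored at $\ell$, and $O_j\in\mathcal H_\ell$. Parts (c) and (d) of Lemma 11 give
$$P(A_u\setminus O_j)\ge P(O_\ell\setminus O_j)-\alpha\ge\varepsilon/2-\alpha,$$
contradicting (13). So $S\subset\mathrm{An}(j)$.

Next suppose that $k\to j$ is covering and $k\notin S$. Put
$$u^0(U,x)=e_j+f_j(x)-\hat f_j(x).$$
This function depends on $x$ only through $\mathrm{An}(j)$, which contains no descendant of $k$. It depends on $x_k$ only through $f_j$. Hence it is anchored at $k$, and Lemma 11(c) gives $P(A_{u^0})\ge\varepsilon-\alpha$.

The event $A_{u^0}$ belongs to $\mathcal H_j$ and agrees with $A_u$ outside $O_j$. Since $\rho_j\le1/2$, we obtain $P(A_u\setminus O_j)\ge(\varepsilon-\alpha)/2$, again contradicting (13).

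Thus $\hat G$ contains every covering edge, and each of its edges points from an ancestor to a descendant. Its ancestor sets are those of $G$. ∎

## Appendix D. Proof for Lemma 11

Let $X^0$ be $X$ with its $\ell$-th coordinate replaced by $f_\ell(X)+e_\ell$, and put $Z=\{|u(U,X^0)|>t\}$. Since $u$ ignores the descendants of $\ell$, we have $Z\in\mathcal H_\ell$.

Outside $O_\ell$ we have $X=X^0$. On $O_\ell\setminus(Z\cup N_\ell)$, passing from $X^0$ to $X$ moves the value of $u$ from $[-t,t]$ by more than $2t$. Therefore

$$A_u\setminus O_\ell=Z\setminus O_\ell,\qquad O_\ell\setminus A_u\subset(O_\ell\cap Z)\cup N_\ell. \tag{14}$$

In particular, $Z\triangle O_\ell\subset A_u\cup N_\ell$. Also,

$$P(Z\triangle O_\ell\mid\mathcal H_\ell)=\rho_\ell+\mathbf 1_Z(1-2\rho_\ell). \tag{15}$$

**(a)** Put $x=P(A_u\setminus O_\ell)$ and $y=P(O_\ell\setminus A_u)$. By (14),
$$x\ge\frac{1+g}2P(Z),\qquad y\le\frac{1-g}2P(Z)+\alpha .$$
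Hence $(1-g)x-(1+g)y\ge-2\alpha$. Equivalently, $x-y\ge g(x+y)-2\alpha$, which is the claim.

**(b)** Suppose that $P(Z)>\zeta$, and put $\phi=\mathbf 1_Z\,\zeta/P(Z)$. Then $\phi\le\mathbf 1_Z$ and $E\phi=\zeta$. By (15), (3) and Assumption 6,
$$P(A_u)+\alpha\ge\mu_\ell+E[\phi(1-2\rho_\ell)]\ge\mu_\ell+\zeta-(1-\gamma)\mu_\ell>\zeta,$$
contrary to the hypothesis. So $P(Z)\le\zeta$, and (3) gives $P(O_\ell\cap Z)=E[\mathbf 1_Z\rho_\ell]\le(1-\gamma)\mu_\ell/2$. Now apply (14).

**(c)** The right side of (15) is at least $\rho_\ell$. Integrate over $H$ and use $Z\triangle O_\ell\subset A_u\cup N_\ell$.

**(d)** If $j$ is not a descendant of $\ell$, then $O_j\in\mathcal H_\ell$ and $P(O_j)\le\zeta$, so (3) gives the claim. Otherwise $O_\ell\in\mathcal H_j$, and $P(O_\ell\cap O_j)=E[\mathbf 1_{O_\ell}\rho_j]\le(1-\gamma)\mu_\ell/2$. ∎

## Appendix E. Proof for Theorem 8

Use (2) with $\rho_1=1/4$ and
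$$\rho_2=\begin{cases}2\varepsilon(1-2\gamma)&\text{if }X_1=M,\\ \tfrac23\varepsilon(1+2\gamma)&\text{if }X_1=0.\end{cases}$$
The first value lies in $[\varepsilon,1/3]$, and the second is at most $\varepsilon$. The points $(M,0)$ and $(0,M)$ have probabilities $\varepsilon(1-2\gamma)/2$ and $\varepsilon(1+2\gamma)/2$, so $\mu_2=\varepsilon$.

Take $\zeta=1/(4-4\gamma)\le1/3$. Then $\Lambda_1(\zeta)=\zeta\le(1-\gamma)/2$ and
$$\Lambda_2(\zeta)\le\frac{1-2\gamma}2+\Big(\zeta-\frac14\Big)\le\frac12-\gamma+\frac\gamma3\le\frac{1-\gamma}2 .$$
So Assumption 6 holds. The Kullback–Leibler divergence between this pair and its reversal, in either direction, is
$$2\varepsilon\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\varepsilon\gamma^2 .$$

Let $Q_0$ consist of $m=\lfloor p/2\rfloor\ge16$ independent such pairs. If $p$ is odd, add an isolated copy of $X_1$. For $s=1,\dots,m$, let $Q_s$ be obtained by reversing pair $s$. These models have distinct ancestor relations.

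For uniform $s$, the mutual information between $s$ and the sample is at most $\max_s\mathrm{KL}(Q_s^{\otimes n}\|Q_0^{\otimes n})\le16n\varepsilon\gamma^2$. By Fano's inequality, the average error probability is at least
$$1-\frac{16n\varepsilon\gamma^2+\log2}{\log m}\ge\frac12. \qquad ∎$$

## Appendix F. Proof for Theorem 9

Let $f$ be linear with all nonzero slopes of modulus at least $b$. Suppose that $\mathrm{supp}(f)\subset\mathrm{An}(j)$ and $\mathrm{supp}(f)\ne\mathrm{Pa}(j)$. Write $W=f_j-f=\theta_0+\sum_m\theta_mx_m$, and fix $k$ with $|\theta_k|\ge b$. The candidate $u=x_j-f(x)$ satisfies $u(X)=e_j+W(X)$ outside $O_j$.

Given edge weights with $|\tilde\beta_{mm'}|\le|\beta_{mm'}|$, define the total effects on $W$ by the backward recursion
$$\tau_m=\theta_m+\sum_{m'\in\mathrm{Ch}(m)}\tilde\beta_{mm'}\tau_{m'} .$$
In the linear system with these weights, displacing $X_m$ by $D$ changes $W$ by $\tau_mD$. We have $\tau_m=0$ outside $\mathrm{An}(j)$. The recursion at $k$ gives

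$$\max_{m\in\{k\}\cup\mathrm{Ch}(k)}|\tau_m|\ge b/L. \tag{16}$$

**Part 1.** Take $\tilde\beta=\beta$, and let $m$ attain the maximum in (16). Then $m\in\mathrm{An}(j)$. Given $U$, consider two patterns: no outliers, and an outlier on $m$ only. Both have positive conditional probability.

Since $\alpha=0$, the displacement in the second pattern exceeds $\eta$ in modulus for almost every $U$. The two values of $e_j+W(X)$ then differ by more than $b\eta/L\ge2t$, so one of them lies outside $[-t,t]$. Hence $P(A_u\setminus O_j)>0$.

If $f$ were the $j$-th mechanism of a second model with the same distribution, Theorem 4 would give $\mathrm{supp}(f)\subset\mathrm{An}(j)$ and $P(A_u\setminus O_j)=0$. So the two models have the same parents.

**Part 2.** Given $U$, the indicators $Y_m$ are independent. Given $(U,Y)$, the vector $X$ solves a linear system with weights $\tilde\beta_{mm'}=(1-Y_{m'}\kappa_{m'})\beta_{mm'}$. The effect $\tau_m$ depends only on $U$ and on the indicators of those descendants of $m$ that lie in $\mathrm{An}(j)$. In particular, it depends on neither $Y_m$ nor $Y_j$.

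By (16), some fixed $m\in\mathrm{An}(j)$ satisfies $P(|\tau_m|\ge b/L)\ge1/(d+1)$. The event $H=\{|\tau_m|\ge b/L,\ Y_j=0\}$ therefore has probability at least $1/(2d+2)$.

Condition on $U$ and on all indicators except $Y_m$, and suppose that $H$ holds. This fixes $D_m$. If $|D_m|>\eta$, one of the two values of $Y_m$ produces $A_u$, as in Part 1. If $|D_m|\le\eta$, the value $Y_m=1$ produces $N_m$. Each value has conditional probability at least $\varepsilon$, so
$$P(A_u\setminus O_j)\ge\frac{\varepsilon}{2d+2}-\alpha .$$
When $w+\alpha\le c\gamma^3\varepsilon/d$, this exceeds the bound $Cv/g^2$ in (13), with $g=\gamma$. Appendix C shows that $\hat f_j$ is supported on $\mathrm{An}(j)$. Hence its support is $\mathrm{Pa}(j)$. ∎

## Appendix G. Proof for Theorem 10

Model (6) is (1) with $D_j=o_j-f_j-e_j$. Take $\eta=2t/b$. If $|e_j|\le t$, then $|D_j|>3t/b-t\ge\eta$. So Assumption 2 holds with
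$$\alpha=2e^{-t^2/(2\sigma^2)}\le c\gamma^3\varepsilon/2 .$$
By Theorem 7, the ancestor sets are correct with probability at least $1-\delta/2$.

Put $s=b\omega$, and note that $s\le\sigma\le t/2$. Fix $j$. For $f$ in the linear class supported on $\mathrm{An}(j)$, put $\pi(f)=P(|f(X)-f_j(X)|>s)$.

**Step 1: a wrong support gives $\pi(f)\ge0.3q$.** Some slope of $f-f_j$, say that of $x_k$, has modulus at least $b$. Condition on a value of $Y$ with no outliers on $\{k\}\cup\mathrm{Ch}(k)$. Such values have total probability at least $q$.

The conditional law of $X$ factorizes over $G$, and $x_k$ appears only in the Gaussian densities of $k$ and its children. Given the other coordinates, $X_k$ is therefore Gaussian with precision $\sigma_k^{-2}+\sum_{m\in\mathrm{Ch}(k)}\beta_{km}^2\sigma_m^{-2}\le\omega^{-2}$. Thus $f(X)-f_j(X)$ is conditionally Gaussian with standard deviation at least $s$. It leaves $[-s,s]$ with probability at least $P(|N(0,1)|>1)>0.3$.

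**Step 2: the true mechanism wins in expectation.** Put $\lambda=\min\{\gamma,s/(32\sigma)\}$. We claim that

$$PB_j(f,f_j)-PB_j(f_j,f)\ge\lambda\pi(f). \tag{17}$$

Condition on $X_{\mathrm{An}(j)}$, and write $h=f(X)-f_j(X)$ and $y=X_j-f_j(X)$. There are no votes if $|h|\le s$. We treat $h>s$, the case $h<-s$ being symmetric. The observation votes for $f_j$ when $y\in I=[-t,t]\cap(-\infty,h/2)$, and for $f$ when $h-y\in I$.

If $h>2t$, every non-outlier with $|e_j|\le t$ votes for $f_j$. This has probability at least $1/2+\gamma-\alpha$. So the two voting probabilities differ by at least $2\gamma-2\alpha\ge\gamma$.

If $h\le2t$, an outlier has $|y|>3t$ and does not vote. For a non-outlier, the ratio of the error density at $h-y$ to that at $y$ is
$$\exp\{-h(h-2y)/(2\sigma_j^2)\}.$$
This ratio is at most one on $I$. On $[-2\sigma_j,-\sigma_j]\subset I$, which has probability above $1/8$, it is at most $e^{-s/\sigma}\le1-s/(2\sigma)$. Non-outliers have probability at least $1/2$, so the difference is at least $s/(32\sigma)$. This proves (17).

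**Step 3: the empirical votes.** For a fixed observation, membership in $B_j(f,f')$ is determined by the signs of a bounded number of affine functions of the coefficients of $(f,f')$. Over all $j$, $f$ and $f'$, the logarithm of the growth function is therefore at most $Cd\log(np)$. With probability at least $1-\delta/2$, Lemma 12 gives (7) for all these events, with $w$ replaced by
$$w'=C\{d\log(np)+\log(1/\delta)\}/n .$$

Both events in (17) have probability at most $\pi(f)$. Hence
$$T_j(f,f_j)\ge\lambda\pi(f)-2\sqrt{w'\pi(f)}-2w'\ge\frac{\lambda\pi(f)}2-\frac{4w'}\lambda .$$
Since $T_j$ is antisymmetric, $\max_{f'}T_j(f_j,f')\le4w'/\lambda$. A minimizer $\check f$ therefore satisfies $T_j(\check f,f_j)\le4w'/\lambda$, and so $\pi(\check f)\le16w'/\lambda^2$.

Under the stated sample size, this is less than $0.3q$. By Step 1, $\mathrm{supp}(\check f)=\mathrm{Pa}(j)$ for every $j$. ∎
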